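# Transient Values of Non-Rectangular Robust MDPs: Tower Lower Bounds on Scenarios and Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Si assess optimal policies of non-rectangular average-reward robust MDPs by their transient value. Under weak communication, a unique worst-case kernel, and an identifiability or irreducibility condition, they show that this one kernel determines the best transient value up to bias spans. We show that with many worst-case kernels, the number needed can be non-elementary.

For every $n$, we construct an instance of size polynomial in $n$ whose ambiguity set is a convex polytope. Its kernels have a common support, at least inverse-polynomial positive entries, and bias span at most one. Every policy returns to the initial state every eight steps. Every history-dependent policy has transient value at most $-n$.

Nevertheless, let $\operatorname{tow}(n)$ be a tower of $n$ twos. For any $\operatorname{tow}(n)$ kernels, some randomized robust-optimal policy has transient value at least $-1$ against all of them. For any horizon up to $\operatorname{tow}(n)$, some randomized policy falls short of the robust benchmark by at most $1$ against the entire polytope. For these instances, $\operatorname{tow}(O(n^3))$ kernels and steps suffice to expose the loss.

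## 1 Introduction

In a robust Markov decision process (MDP) with a stationary adversary, the transition kernel is chosen once from an ambiguity set and hidden from the controller. When that set couples different states, robust dynamic programming generally fails.

Wang and Si [15] showed that the average-reward problem still has a simple answer under weak communication. The controller can learn the kernel, so the robust value $\alpha^*$ is the infimum of the classical optimal gains. To account for the cost of learning, they introduced the *transient value* (TV), the worst-case limiting deviation of cumulative reward from $T\alpha^*$. When the worst-case kernel is unique and an identifiability or irreducibility condition holds, they bound the best TV on both sides by bias spans of that kernel. They then discuss extensions to finitely many worst-case kernels and to a continuum.

It is easy to see that the span alone cannot control TV in general. A two-armed bandit with two nearby, swapped means already has large regret [3]. In that example, however, two kernels and a moderate horizon exhibit the loss. One might therefore hope for the following replacement: *if no policy has a good TV, then a manageable number of kernels, or a manageable horizon, shows it.* Two common practices rely on this hope.

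**Example 1** (scenario approximation). The modeler replaces the ambiguity set by its vertices, a grid, or a list of kernels generated adaptively. A policy is then optimized against the list.

**Example 2** (horizon truncation). The modeler keeps the whole ambiguity set and solves a long finite-horizon problem. Its optimal value, less $T\alpha^*$, serves as an estimate of the best TV.

We show that both can fail until the list or the horizon exceeds a tower of exponentials whose height is a power of the instance size. This happens for convex polytopes with no vanishing transition probabilities and no long return times.

### 1.1 Review of Relevant Literature

**Robust MDPs:** Dynamic programming for rectangular ambiguity sets was developed in [9, 13, 16], and average-reward criteria are studied in [7]. Our model and performance measure are those of [15], which is the closest work. Finite ambiguity sets are also studied as multi-environment MDPs [14]. Their value for parity objectives can be approximated in double-exponential space [4]; see also [2]. We know of no earlier non-elementary lower bound on the scenarios or horizons needed for transient values.

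**Bounded regret:** On worst-case kernels, TV is the negative of limiting regret with a known optimal gain. Bounded regret for bandits with a known optimal mean is studied in [3, 6]. Our instance is a structured bandit embedded in an MDP.

**Ordinal problems and private interior points:** Ramsey arguments show that, over a large enough range, numerical values can be no more useful than comparisons [12]. Gravin, Sun and Tang [8] quantified this for the game of guessing the rank of one number deleted from $d$ numbers. They constructed a tower-range distribution that hides the rank. They also gave rules on $\{1,\dots,N\}$ with relative advantage $\Omega(1/\log^{(d-2)}N)$ over blind guessing.

We use their game and their hiding construction. We also need a relative advantage that does not deteriorate with $d$. We obtain it from the tree recursion of Kaplan et al. [10] for differentially private interior points, combined with the exponential mechanism [11]. Ramsey lower bounds for that privacy problem appear in [1].

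### 1.2 Contributions and Organization

Section 2 defines certificates for upper bounds on TV and states the main result, Theorem 1. Section 3 gives a rank-guessing rule that beats blind guessing by a factor $8/5$ on ordered sets of tower size. Section 4 embeds this game in a convex ambiguity set and proves the theorem.

The embedding faces two obstacles. First, the game requires one number to stay hidden, while a controller in a recurrent MDP can return and inspect everything. Second, convexity forces us to admit mixtures that encode no valid instance of the game.

Our tower upper bound applies to the constructed instances. We do not prove an upper bound for all polytopes, or a computational hardness result.

## 2 The Robust Control Problem and Its Transient Value

Let $S$ and $A$ be finite, let $r:S\times A\to[0,1]$ be known, and fix an initial distribution. The adversary chooses one kernel $p\in\mathcal P$. The controller chooses a policy $\pi$ from the class $\Pi_{\rm H}$ of all randomized history-dependent policies. We describe policies using private random variables; conditioning on the observed history turns them into elements of $\Pi_{\rm H}$.

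All kernels considered are weakly communicating. Thus the optimal gain $\alpha_p$ is constant, and some $v_p$ satisfies

$$v_p(s)=\max_a\Big\{r(s,a)-\alpha_p+\sum_{s'}p(s'|s,a)v_p(s')\Big\}.\tag{2.1}$$

Put $\alpha^*=\inf_{p\in\mathcal P}\alpha_p$ and $\mathcal P^*=\{p\in\mathcal P:\alpha_p=\alpha^*\}$. A policy is *robust-optimal* if its lower long-run average reward is at least $\alpha^*$ under every $p\in\mathcal P$.

For nonempty $\mathcal R\subseteq\mathcal P$, define

$$D_T(\pi,p)=E^{\pi,p}\sum_{t=0}^{T-1}[r(X_t,A_t)-\alpha^*],\qquad \mathrm{TV}(\pi,\mathcal R)=\inf_{p\in\mathcal R}\liminf_{T\to\infty}D_T(\pi,p),$$

$$\mathrm{TV}^*(\mathcal R)=\sup_\pi\mathrm{TV}(\pi,\mathcal R),\qquad V_T(\mathcal R)=\sup_\pi\inf_{p\in\mathcal R}D_T(\pi,p).$$

The benchmark $\alpha^*$ is always that of $\mathcal P$. The quantity $\mathrm{TV}(\pi,\mathcal P)$ is the unweighted transient value of [15]. We write $[d]=\{1,\dots,d\}$, $\operatorname{tow}(0)=1$, and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

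### 2.1 Certificates for Transient Value Upper Bounds

**Definition 1** (Certificate). A finite set $\mathcal R\subseteq\mathcal P$ and a horizon $T_0$ *certify level $c$* if, for every $\pi$, some $p\in\mathcal R$ satisfies $D_T(\pi,p)\le c$ for all $T\ge T_0$.

Such a certificate implies both $\mathrm{TV}^*(\mathcal R)\le c$ and $V_{T_0}(\mathcal P)\le c$. A standard compactness argument shows that, on the worst-case kernels, certificates exist up to an error of two spans.

**Proposition 2.1.** *Suppose $\mathcal P^*\neq\varnothing$ and every $p\in\mathcal P^*$ has a solution of (2.1) with span at most $\bar v$. Then every level $c>\mathrm{TV}^*(\mathcal P^*)+2\bar v$ has a certificate with $\mathcal R\subseteq\mathcal P^*$.*

*Proof.* Let $G_T(\pi,p)$ be the expected sum, over the first $T$ steps, of the nonnegative Bellman gaps

$$\alpha^*+v_p(s)-r(s,a)-\sum_{s'}p(s'|s,a)v_p(s').$$

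It is nondecreasing in $T$, and telescoping gives $|D_T+G_T|\le\bar v$.

If a policy had $G_T\le\bar v-c$ for all $T$ and all $p\in\mathcal P^*$, its TV on $\mathcal P^*$ would be at least $c-2\bar v$, which is impossible. Hence the open sets $\{\pi:G_T(\pi,p)>\bar v-c\}$ cover $\Pi_{\rm H}$, a compact product of simplices. The kernels and the largest horizon in a finite subcover form a certificate. ∎

### 2.2 The Size of Certificates

**Theorem 1** (Tower lower bounds). *For every $n\ge1$, there is a robust MDP with a fixed initial state and the following properties.*

1. *The set $\mathcal P$ is an affine image of a polytope. The sizes $|S|,|A|$ and the rational description of the instance are polynomial in $n$. All kernels are communicating and have the same support. Their positive entries are at least $1/\mathrm{poly}(n)$, and each has a solution of (2.1) with span at most $1$. Every policy returns to the initial state every eight steps, and $\alpha^*=1/2$.*
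2. *For every nonempty $\mathcal R\subseteq\mathcal P$ with $|\mathcal R|\le\operatorname{tow}(n)$, some robust-optimal policy satisfies $\mathrm{TV}(\pi,\mathcal R)\ge-1$.*
3. *For every $T\le\operatorname{tow}(n)$, we have $V_T(\mathcal P)\ge-1$.*
4. *We have $-\mathrm{poly}(n)\le\mathrm{TV}^*(\mathcal P)\le-n$. Level $-n$ has a certificate with $\mathcal R\subseteq\mathcal P^*$ and $|\mathcal R|,T_0\le\operatorname{tow}(O(n^3))$.*

*In particular, every certificate for a level below $-1$ has both $|\mathcal R|>\operatorname{tow}(n)$ and $T_0>\operatorname{tow}(n)$.*

The proof is in Section 4. We have not tried to optimize the polynomials.

**Remark 1.** The certificate in part 4 is itself a finite ambiguity set in which every kernel is worst-case. Its optimal TV is at most $-n$, although each of its subsets of size at most $\operatorname{tow}(n)$ has optimal TV at least $-1$. The obstruction is therefore already present in the finite extension proposed after Theorem 3 of [15].

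## 3 Guessing the Rank of a Missing Number

For an increasing tuple $x=(x_1<\dots<x_d)$, let $x^{-j}$ be the tuple with $x_j$ removed. A player sees $x^{-j}$ for a uniform $j\in[d]$ and must guess $j$. Blind guessing succeeds with probability $1/d$.

Over a large enough range, little more is possible. The next lemma is a version of [8, Lemma 2.5] with explicit constants, proved in Appendix A.1.

**Lemma 1** (Hiding the rank). *Let $B\ge2$ be an integer, $R_1=1$, and $R_d=B^{R_{d-1}+2}$. There is a random increasing $d$-tuple $x$ in $[R_d]$ such that the laws of $x^{-1},\dots,x^{-d}$ are pairwise within total variation distance $d^2/B$.*

Over a tower of smaller height, the player gains a constant factor on every tuple.

**Proposition 3.1** (Constant-factor advantage). *Let $k,L,d$ be positive integers with*

$$d>(4k+1)L,\qquad (9/8)^L\ge10(3d)^k.\tag{3.1}$$

*For every ordered set $Z$ with $|Z|\le\operatorname{tow}(k)$, there is a randomized rule $f_Z$ with values in $[d]$ such that every increasing $d$-tuple $x$ in $Z$ satisfies*

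$$\frac1d\sum_{j=1}^dP\big(f_Z(x^{-j})=j\big)\ge\frac8{5d}.$$

The rule chooses a cut point whose law changes little when one entry is deleted, and guesses that the missing number was next to the cut. An interior cut has two neighbors, so it gives two chances of being right.

The candidate cuts come from a deterministic form of the recursion in [10], proved in Appendix A.2.

**Lemma 2** (Stable interior points). *For each $k\ge0$, there is a map $C_k$ from finite multisets in $\{0,\dots,\operatorname{tow}(k)-1\}$ to sets of integers, with $C_k(\varnothing)=\varnothing$, such that:*

1. *For nonempty $x$, the set $C_k(x)$ is nonempty, lies in $[\min x,\max x]$, and has at most $(3|x|)^k$ elements.*
2. *If $y\subseteq x$, then $C_k(y)\subseteq C_k(x)$.*
3. *If $L\ge1$ and $|x|>(4k+1)L$, some $t$ belongs to $C_k(y)$ for every $y$ obtained by deleting at most $L$ entries of $x$.*

*Proof of Proposition 3.1.* Embed $Z$ in $\{0,\dots,\operatorname{tow}(k)-1\}$ in increasing order. Let $q(t,x)$ be the least number of deletions from $x$ after which $t$ is not in the list. This is a distance-to-instability score in the spirit of [5]. Monotonicity of $C_k$ gives

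$$q(t,x)-1\le q(t,x^{-j})\le q(t,x).\tag{3.2}$$

Put $W(x)=\sum_{t\in C_k(x)}(9/8)^{q(t,x)}$. On input $y$, the rule draws $t\in C_k(y)$ with probability $(9/8)^{q(t,y)}/W(y)$. It outputs one plus the number of entries of $y$ that are at most $t$.

Fix $x$. Lemma 2 gives $W(x)\ge(9/8)^{L+1}$. By (3.1), points of score $1$ therefore carry at most one tenth of $W(x)$.

A point $t$ of score at least $2$ belongs to every $C_k(x^{-j})$. In particular, $x_i\le t<x_{i+1}$ for some $i\in[d-1]$, and drawing $t$ gives the correct answer for both $j=i$ and $j=i+1$. By (3.2) and $W(x^{-j})\le W(x)$, in each of these cases $t$ is drawn with probability at least $\frac89(9/8)^{q(t,x)}/W(x)$. Summing over these points gives

$$\sum_jP\big(f_Z(x^{-j})=j\big)\ge2\cdot\frac89\cdot\frac9{10}=\frac85.\qquad∎$$

## 4 An Ambiguity Set with Tower Order Certificates

Under the difficult kernels, the controller must find the correct one of $d$ *exits* to earn $\alpha^*$ in the long run. Trying an exit has constant expected cost. The controller can instead open *records*, which are much cheaper. Each record shows a tuple with one number missing, together with the correct exit masked by the missing rank.

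Proposition 3.1 lets the controller unmask the exit from a few records, provided the numbers range over a known set of tower size. Lemma 1 prevents this over a larger range. Comparing two records made from the same tuple could also reveal the exit, so the records are shuffled to make such pairs expensive to find.

### 4.1 Construction of the Ambiguity Set

It suffices to treat $n$ above an absolute constant, since a fixed instance then covers all smaller $n$. All numerical estimates below are for such $n$.

Choose a prime $d\in[5n^3,10n^3]$. Then (3.1) holds with $k=n+1$ and $L=n^2$. Put $m_0=\lceil12\log_2d\rceil$.

A *ticket* is a triple $\tau=(g,j,h)\in[d^9]\times[d]\times[d-1]$, and $g$ is its *group*. There are $N=d^{10}(d-1)$ tickets. The *sites* are $N$ records $b$ and $d$ exits $e\in\mathbb Z_d$.

**Parameters.** The polytope $\Theta$ consists of the vectors $\theta$ with the following coordinates:

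- a scale $\delta\in[0,2^{-m_0}]$;
- for each group, a tuple $u_g\in[0,1]^d$ with $u_{g,j+1}-u_{g,j}\ge\delta$;
- a probability vector $\beta$ on the exits;
- a doubly stochastic matrix $(\gamma_{b,\tau})$, indexed by records and tickets;
- a key $w_i\in[-1,1]$ for each site $i$;
- a content vector $y_b\in[0,1]^{d+1}$ for each record.

For a ticket $\tau=(g,j,h)$ and an exit $e$, put

$$s(\tau,e)=\Big(u_g^{-j},\ \frac hd,\ \frac{(e+hj)\bmod d}{d}\Big).$$

The remaining constraints are the linear inequalities

$$\|y_b-s(\tau,e)\|_\infty\le2-\gamma_{b,\tau}-\beta_e\qquad\text{for all }b,\tau,e.\tag{4.1}$$

When $\gamma$ is a permutation matrix and $\beta$ is a point mass at $e$, these say exactly that each record has content $s(\tau,e)$ for its assigned ticket. We measure departure from this case by

$$\nu=\sum_z z(1-z),$$

where $z$ runs over the $N^2+d\le d^{22}$ coordinates of $\gamma$ and $\beta$.

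**Dynamics.** A *$z$-coin*, for $z\in[-1,1]$, gives $\hat z=2$ with probability $(2+z)/4$ and $\hat z=-2$ otherwise. Thus $E\hat z=z$.

Time is divided into episodes of eight steps. In the initial state $o$, the controller *pulls an arm*, which is its action. Seven transitions then carry out the experiment for that arm, padded by deterministic moves if needed. The state stores the arm and all outcomes so far in the episode. The eighth transition returns to $o$. Actions away from $o$ have no effect.

The last state of an episode has reward $\frac12+Y/2000$, with $Y$ as below. All other states have reward $\frac12$. Tosses are independent, and $\sigma\in\{-1,1\}$.

- **Scale arm.** Toss the $\delta$-coin four times. Set $Y=-\hat\delta_1\hat\delta_2\hat\delta_3\hat\delta_4$.

- **Record arm $(b,l,\sigma)$**, for $l\in[d+1]$. Toss the $\delta$-coin four times, the $w_b$-coin twice, and the $y_{b,l}$-coin once. Set
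$$Y=-\hat\delta_1\hat\delta_2\hat\delta_3\hat\delta_4+d^{-3}(1-\sigma\hat w_1)(1+2\sigma\hat w_2).$$

- **Exit arm $(e,\sigma)$.** Toss the $w_e$-coin and the $\beta_e$-coin twice each. Then select at most one coordinate $z$ of $(\gamma,\beta)$, each with probability $d^{-25}$. If one is selected, an *audit* occurs and the $z$-coin is tossed twice. Set
$$Y=(1-\sigma\hat w_1)(1+2\sigma\hat w_2)+(1-\hat\beta_1)\Big(\hat\beta_2-\frac1{2d}\Big)+\mathbf 1\{\text{audit}\}\,\hat z_1(1-\hat z_2).$$

Always $|Y|\le32$, and an exit pull is audited with probability at most $d^{-3}$. This defines a kernel $p_\theta$ that is affine in $\theta$. Let $\mathcal P=\{p_\theta:\theta\in\Theta\}$.

Write $\psi(w)=(1-w)(1+2w)$ and $\varphi(x)=(1-x)(x-\frac1{2d})$. The mean $\rho_\theta(a)=E[Y]$ of arm $a$ is

$$\rho_\theta(a)=\begin{cases}-\delta^4,&a\text{ the scale arm},\\ -\delta^4+d^{-3}\psi(\sigma w_b),&a=(b,l,\sigma),\\ \psi(\sigma w_e)+\varphi(\beta_e)+d^{-25}\nu,&a=(e,\sigma).\end{cases}\tag{4.2}$$

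The keys create a cost for opening a site. The concave terms $\psi$, $\varphi$ and $\nu$ compensate the controller when the adversary uses fractional parameters.

**Proposition 4.1.** *The instance satisfies part 1 of Theorem 1. If $a_i$ is the arm pulled in episode $i$, then*

$$D_T(\pi,p_\theta)=\frac{J_{\lfloor T/8\rfloor}(\pi,\theta)}{2000},\qquad J_H(\pi,\theta):=E\sum_{i=1}^H\rho_\theta(a_i).\tag{4.3}$$

*Proof.* There are $O(d^{12})$ arms, $O(d^{23})$ states, and polynomially many inequalities with coefficients of $O(\log d)$ bits. Every listed transition has probability at least $d^{-25}$ under every $\theta$. Every state is reachable from $o$ and leads back to $o$.

Let $\rho^*=\max_a\rho_\theta(a)$. Set $v(o)=0$. For a state $s$ reached after $i\in[7]$ transitions of an episode, set

$$v(s)=\frac{E[Y\mid s]-(8-i)\rho^*/8}{2000}.$$

This solves (2.1) with gain $\frac12+\rho^*/16000$, and its span is less than $1$.

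Some exit has $\beta_e\ge1/d$, and some sign has $\sigma w_e\ge0$. Hence $\rho^*\ge0$. Equality holds when $\gamma,\beta$ are integral and all keys are $\pm1$. Thus $\alpha^*=1/2$, and (4.3) follows. ∎

### 4.2 Construction of the Policy

The policy takes a set $\Theta_0\subseteq\Theta$ and a cap $\bar m$ as inputs. We use it in two settings:

- **(F)** $\Theta_0$ is nonempty with $|\Theta_0|\le\operatorname{tow}(n)$, and $\bar m=\infty$.
- **(H)** $\Theta_0=\Theta$, and $\bar m=\lfloor\log_{16}H\rfloor$ for a given $1\le H\le\operatorname{tow}(n)$.

A *visit* is a block of pulls at one site, as specified below. During a visit, the policy uses $\sigma=1$ if the earlier outcomes $\hat w_1$ of that visit have nonnegative sum. Otherwise it uses $\sigma=-1$.

**Policy 1.**

1. *Estimate the scale.* For $m=m_0,\dots,\bar m$, pull the scale arm $8^m$ times. If the average of $\hat\delta_1$ in this stage is at least $2^{1-m}$, set $M=m$ and enter Phase 2. If no stage succeeds, pull the scale arm forever.

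2. *Vote.* Repeat the following independently $d^3$ times.
   - Visit a uniformly random record. Sample each of its coordinates $8^M$ times, obtaining averages $\bar y_1,\dots,\bar y_{d+1}$.
   - Draw $\xi$ uniformly from $[0,1)$ and put $\zeta(t)=\lfloor2^Mt+\xi\rfloor$. Let $Z$ be the set of all $\zeta(u_{g,j})$ arising from parameters in $\Theta_0$.
   - Let $j'=f_Z(\zeta(\bar y_1),\dots,\zeta(\bar y_{d-1}))$. Use $j'=1$ if the input is not an increasing tuple in $Z$.
   - Round $d\bar y_d$ and $d\bar y_{d+1}$ to the nearest integers $h'$ and $c'$. Vote for $c'-h'j'\bmod d$.

3. *Use the exits.* Visit the exits in cyclic order, starting with a plurality winner. End a visit when the sum of $\hat\beta_1-\frac3{4d}$ over that visit is at most $-d^2$.

In setting (F), $|Z|\le d^{10}\operatorname{tow}(n)$. In setting (H), $|Z|\le2^M+1\le H$. Both bounds are at most $\operatorname{tow}(n+1)$, so Proposition 3.1 supplies $f_Z$.

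If Phase 2 is entered, then $2^M\ge d^{12}$, and the number of pulls in the first two phases is at most

$$\big(2+d^3(d+1)\big)8^M\le16^M/2.\tag{4.4}$$

### 4.3 Transient Value Analysis

Two routine estimates are proved in Appendices A.3 and A.4. We write $x^-=\max\{-x,0\}$, and let $U_H$ count the pulls, among the first $H$, that are not at exits.

**Lemma 3** (Scale estimation). *For every $\theta\in\Theta$, the probability of entering Phase 2 with $2^{-M}>\delta$ is at most $e^{-d}$. Moreover, $\delta^4EU_H\le1297$ for every $H$ in setting (F), and for the given $H$ in setting (H).*

**Lemma 4** (Cost of visits). *For every $\theta\in\Theta$, the following bounds hold conditionally on the preceding history.*

1. *The expected sum of $\psi(\sigma w)^-$ over a visit is at most $66$.*
2. *The expected sum of $\psi(\sigma w_e)^-+\varphi(\beta_e)^-$ over Phase 3 is at most $5d^3$. It is at most $67$ if the first exit visited has $\beta_e\ge1/d$.*

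The next lemma is where the rank-guessing advantage is used.

**Lemma 5** (Accuracy of the vote). *Let $\theta\in\Theta_0$. Condition on entering Phase 2 with a value $M$ such that $2^{-M}\le\delta$ and $\nu\le2^{-M}d^{-3}$. With probability at least $1-de^{-d/13}$, the plurality winner $e$ has $\beta_e\ge1/d$.*

*Proof.* Every coordinate of $\gamma$ and $\beta$ is within $2\nu$ of $\{0,1\}$, and $2\nu N<1$. Rounding therefore gives a permutation matrix and a point mass at some exit $e^*$, with $\beta_{e^*}\ge1-2\nu\ge1/d$. By (4.1), each record's content is within $4\nu$ of $s(\tau,e^*)$, where $\tau$ is its ticket under the rounded permutation.

Define an *ideal vote* by using $s(\tau,e^*)$ in place of $\bar y$. The ticket $(g,j,h)$ of a random record is uniform. Since the gaps of $u_g$ are at least $2^{-M}$, the tuple $\zeta(u_g)$ is strictly increasing and lies in $Z$. Proposition 3.1, applied given $g$ and $\xi$, shows that $j'=j$ with probability at least $1.6/d$.

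The ideal vote is $e^*+h(j-j')\bmod d$, and $h$ is independent of $(j,j')$. Because $d$ is prime, this vote is uniform on the other exits whenever $j'\ne j$. Each other exit thus has probability at most $1/d$.

We now compare the actual vote with the ideal one. By Hoeffding's inequality, all $d+1$ sampling errors are at most $2^{-M}d^{-3}$, except with probability

$$2(d+1)\exp\big(-2^M/(8d^6)\big)\le d^{-2}.$$

In that case, $\|\bar y-s(\tau,e^*)\|_\infty\le5\cdot2^{-M}d^{-3}$, so $h'$ and $c'$ are correct. Since $\xi$ is independent of the samples, each of the other coordinates is rounded differently with probability at most $5d^{-3}$. The two votes can therefore be coupled to differ with probability at most $6d^{-2}\le0.1/d$.

An actual vote is thus more likely to be $e^*$ than any given other exit by at least $0.4/d$. The $d^3$ votes are independent. Hoeffding's inequality and a union bound give failure probability at most $de^{-0.08d}\le de^{-d/13}$. ∎

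**Proposition 4.2** (Small families and short horizons). *In setting (H), Policy 1 has $J_H\ge-1500$ for every $\theta\in\Theta$. In setting (F), it has $\liminf_HJ_H\ge-1500$ for every $\theta\in\Theta_0$, and $J_H\ge-1500-5d^3$ for every $\theta\in\Theta$ and every $H$.*

*Proof.* By Lemma 3, the terms $-\delta^4$ in (4.2) contribute at least $-1297$. The $d^3$ record visits each have weight $d^{-3}$, so by Lemma 4 their key terms contribute at least $-66$. Phase 3 contributes at least $-5d^3$ in conditional expectation. This proves the last assertion.

Now let $\theta\in\Theta_0$, and condition on entering Phase 2 with a value $M$ satisfying $2^{-M}\le\delta$ and $16^M\le H$.

**Case 1: $\nu\le2^{-M}d^{-3}$.** By Lemmas 4 and 5, Phase 3 contributes at least $-67-5d^4e^{-d/13}\ge-68$.

**Case 2: $\nu>2^{-M}d^{-3}$.** By (4.4), at least $16^M/2$ of the first $H$ pulls are at exits. Their audit terms contribute at least

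$$d^{-25}\nu\,\frac{16^M}2\ge\frac{8^M}{2d^{28}}\ge\frac{d^8}2\ge5d^3.$$

Hence Phase 3 has nonnegative conditional expected contribution.

Entry with $2^{-M}>\delta$ costs at most $5d^3e^{-d}\le1$ in expectation. Altogether,

$$J_H\ge-1432-5d^3\,P(\text{Phase 2 is entered with }16^M>H).$$

The last probability is zero in setting (H), and tends to zero as $H\to\infty$ in setting (F). ∎

**Proposition 4.3** (The whole polytope). *There are a finite set $\Theta_1\subseteq\Theta$ and an integer $H_1$, with $|\Theta_1|,H_1\le\operatorname{tow}(O(d))$, such that $p_\theta\in\mathcal P^*$ for all $\theta\in\Theta_1$ and the following holds. For every $\pi\in\Pi_{\rm H}$, some $\theta\in\Theta_1$ satisfies $J_H(\pi,\theta)\le-d/100$ for all $H\ge H_1$.*

*Proof.* Apply Lemma 1 with $B=d^8$, and set $\delta=2^{-m_0}/R_d$. Define a prior by making the following choices independently:

- $u_g=\delta x_g$ for each group, with $x_g$ distributed as in Lemma 1;
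- $\beta$ is the point mass at a uniform exit $e^*$;
- $\gamma$ is a uniform permutation matrix;
- each key is a uniform sign.

The contents are then determined by (4.1). Let $\Theta_1$ be the support of this prior, and put $H_1=\lceil d\delta^{-4}\rceil+d^2+1$. Since $R_d\le\operatorname{tow}(O(d))$, the stated size bounds hold.

On $\Theta_1$, every term in (4.2) is nonpositive and the arm $(e^*,w_{e^*})$ has mean zero. Thus $p_\theta\in\mathcal P^*$, and $J_H$ is nonincreasing in $H$. It suffices to show that the prior mean $\Lambda$ of $-J_{H_1}(\pi,\theta)$ exceeds $d/100$.

**Step 1: a small loss forces a cheap discovery of $e^*$.** Say that a site is *opened* when it is first pulled. In the first $H_1$ episodes, let $Q_{\rm rec}$ and $Q_{\rm ex}$ count the records and exits opened. Let $W$ count pulls at exits other than $e^*$.

A key affects only the episodes at its own site. It is therefore still uniform, given the history and the chosen arm, when that site is opened. As $\psi(1)=0$ and $\psi(-1)=-2$, the conditional mean of $-\psi$ on that pull is $1$. Also $\varphi(0)=-1/(2d)$. Hence

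$$\Lambda\ge\delta^4EU_{H_1}+d^{-3}EQ_{\rm rec}+EQ_{\rm ex}+\frac{EW}{2d}.$$

Suppose $\Lambda\le d/100$. By Markov's inequality, with probability at least $0.92$ we have simultaneously

$$U_{H_1}\le d\delta^{-4},\qquad Q_{\rm rec}\le d^4,\qquad Q_{\rm ex}\le d/4,\qquad W\le d^2.$$

By the choice of $H_1$, these inequalities force a pull at $e^*$.

Let $\mathcal E$ be the event that $e^*$ is among the first $\lfloor d/4\rfloor$ exits opened, and is opened after at most $d^4$ record openings and at most $d^2$ exit pulls. We have shown that $P(\mathcal E)\ge0.92$.

**Step 2: a cheap discovery is unlikely.** Until the first audit, $\gamma$ affects the run only through the contents of opened records. We may therefore generate this part of the run by ordering the tickets uniformly and giving the $i$th ticket to the $i$th record opened.

Two of the first $d^4$ tickets share a group with probability at most $d^8/d^9=1/d$. Given $e^*$ and distinct groups, their contents are independent, each distributed as

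$$\big(\delta x^{-j},\ h/d,\ ((e^*+hj)\bmod d)/d\big),$$

where $j$ and $h$ are uniform and $x,j,h$ are independent.

Replacing $x^{-j}$ by $x^{-1}$ changes this law by at most $d^{-6}$ in total variation. The resulting law $\lambda$ does not depend on $e^*$, because $e^*+hj\bmod d$ is uniform given $h$. Thus, given $e^*$, the first $d^4$ contents are jointly within $2/d$ of independent draws from $\lambda$.

Consider a reference run of the same policy, with the same $\delta$ and keys. In this run, newly opened records receive independent contents from $\lambda$, every $\beta$-coin has parameter zero, and no audit occurs. The reference run is independent of $e^*$. So $e^*$ is among its first $\lfloor d/4\rfloor$ opened exits with probability at most $1/4$.

In the actual run, the first $d^2$ exit pulls contain an audit with probability at most $1/d$. Couple the contents, and use common randomness for the policy and the coins. Outside an event of probability $3/d$, on $\mathcal E$ the two runs agree up to and including the decision to open $e^*$. Therefore

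$$P(\mathcal E)\le\frac14+\frac3d<0.92,$$

which contradicts Step 1. ∎

#### 4.3.1 Proof of Theorem 1

Part 1 is Proposition 4.1.

For part 2, choose one parameter for each kernel of $\mathcal R$, and use Policy 1 in setting (F). Proposition 4.2 and (4.3) give $\mathrm{TV}(\pi,\mathcal R)\ge-1$. They also give $D_T(\pi,p)\ge-(1500+5d^3)/2000$ for all $T$ and all $p\in\mathcal P$. This makes the policy robust-optimal and proves the lower bound in part 4.

For part 3, the deviation is zero when $T<8$. Otherwise, use setting (H) with $H=\lfloor T/8\rfloor$.

Finally, by Proposition 4.3, the kernels $\{p_\theta:\theta\in\Theta_1\}$ and the horizon $8H_1$ certify level $-d/200000\le-n$. Since $d\le10n^3$, this completes part 4. ∎

## Appendix A: Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 1

For $d=1$, take $x=(1)$. For $d\ge2$, let $y$ be the random $(d-1)$-tuple given by induction. Given $y$, draw independently

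$$x_1\sim\mathrm{Unif}[B^{R_{d-1}+1}],\qquad z_i\sim\mathrm{Unif}\{B^{y_i}+1,\dots,2B^{y_i}\}\quad(i\in[d-1]),$$

and set $x_{i+1}=x_1+z_i$. The tuple $x$ is increasing and lies in $[R_d]$.

Let $\epsilon_d$ be the largest distance between two of its deletion laws. Each $x^{-(i+1)}$ is obtained from $y^{-i}$ by the same random map. These laws are therefore pairwise within $\epsilon_{d-1}$.

Represent a tuple by its first entry and the differences from that entry. Then $x^{-2}$ and $x^{-1}$ become

$$(x_1,z_2,\dots,z_{d-1})\quad\text{and}\quad(x_1+z_1,z_2-z_1,\dots,z_{d-1}-z_1).$$

Given $y$ and $z_1$, the $d-1$ coordinates are independent and uniform on intervals of at least $B^{y_1+1}$ integers. Each is shifted by $z_1\le2B^{y_1}$. Hence $\epsilon_d\le\epsilon_{d-1}+2(d-1)/B$, and so $\epsilon_d\le d(d-1)/B$. ∎

### A.2 Proof of Lemma 2

Set $C_0(x)=\{0\}$ for nonempty $x$. All three claims hold for $k=0$.

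Let $k\ge1$. For $u\ne v$, let $\operatorname{lev}(u,v)\in\{0,\dots,\operatorname{tow}(k-1)-1\}$ be the position of their highest differing binary digit. Let $I(u,\ell)$ be the dyadic interval of $2^\ell$ integers containing $u$. Then

$$v\notin I(u,\ell)\iff\operatorname{lev}(u,v)\ge\ell.$$

Write $x_u$ for the multiset of values $\operatorname{lev}(u,v)$ over the entries $v\ne u$ of $x$. Define $C_k(x)$ to consist of:

- all values occurring in $x$;
- all endpoints of intervals $I(u,\ell)$, with $u\in x$ and $\ell\in C_{k-1}(x_u)$, that lie in $[\min x,\max x]$.

Monotonicity follows by induction. The size is at most $|x|+2|x|(3|x|)^{k-1}\le(3|x|)^k$.

For part 3, take a dyadic interval $I_0$ that is minimal among those containing more than $L$ entries. If it is a singleton, its value survives any $L$ deletions and we are done. Otherwise, $I_0$ contains at most $2L$ entries.

For an entry $v\notin I_0$, the value $\operatorname{lev}(u,v)$ is the same for all $u\in I_0$. Form the multiset of these values and discard its $2L$ largest entries. The remaining multiset $x'$ satisfies

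$$|x'|\ge|x|-4L>(4(k-1)+1)L.$$

By induction, some $\ell$ stays in the list of $x'$ after any $L$ or fewer deletions.

Since $\ell\ge\min x'$, the interval $I=I(u,\ell)$ contains $I_0$ and is the same for all $u\in I_0$. Since $\ell\le\max x'$, at least $2L+1$ entries of $x$ lie outside $I$. More than $L$ of them are on one side. Let $t$ be the endpoint of $I$ on that side.

Now obtain $y$ by deleting at most $L$ entries of $x$. It retains some $u\in I_0$ and some entry beyond $t$, so $t\in[\min y,\max y]$. Moreover, $y_u$ contains all but at most $L$ entries of $x'$. By monotonicity, $\ell\in C_{k-1}(y_u)$, and therefore $t\in C_k(y)$. ∎

### A.3 Proof of Lemma 3

By Hoeffding's inequality, the average in stage $m$ differs from $\delta$ by at least $2^{-m}$ with probability at most $\epsilon_m=2\exp(-2^m/8)$. Success at a stage with $2^{-m}>\delta$ requires such an error. The first claim follows from $\sum_{m\ge m_0}\epsilon_m\le e^{-d}$.

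For the second claim, assume $\delta>0$. Let $M'=M$ if Phase 2 is entered, and $M'=\max\{m_0,\bar m+1\}$ otherwise. By (4.4) and the choice of $\bar m$, we have $U_H\le16^{M'}$.

Let $m_1$ be the least integer with $3\cdot2^{-m_1}\le\delta$. Then $m_1>m_0$ and $2^{m_1}\delta<6$. For $m\ge m_1$, the event $M'>m$ requires stage $m$ to be run and to fail, which has probability at most $\epsilon_m$. Hence $M'$ is finite almost surely, and

$$\delta^4EU_H\le6^4+\sum_{m\ge m_1}16^{m+1}\epsilon_m\le1297.\qquad∎$$

### A.4 Proof of Lemma 4

On $[-1,1]$, we have $\psi\ge-2$, and $\psi(\sigma w)<0$ only if $\sigma w<-1/2$. After $t$ pulls of a visit, the sign rule makes such a choice with probability at most $e^{-t/32}$, by Hoeffding's inequality. Extending the visit indefinitely can only increase its total loss. Part 1 follows from $2\sum_{t\ge0}e^{-t/32}\le66$.

Consider a visit to exit $e$. Its running sum has increments $\hat\beta_1-\frac3{4d}\ge-3$.

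If $\beta_e\ge1/(2d)$, then $\varphi(\beta_e)^-=0$. Otherwise, the drift is at most $-1/(4d)$, so optional stopping bounds the expected length of the visit by $4d(d^2+3)$. Since $\varphi^-\le1/(2d)$, every exit visit has expected total loss at most $2(d^2+3)+66$.

If $\beta_e\ge1/d$, the drift is at least $1/(4d)$. Hoeffding's lemma gives

$$E\exp\Big(-\frac1{8d}\Big(\hat\beta_1-\frac3{4d}\Big)\Big)\le\exp\Big(-\frac1{32d^2}+\frac2{64d^2}\Big)=1.$$

By the maximal inequality for nonnegative supermartingales, such a visit ever ends with probability at most $e^{-d/8}\le1/2$.

Every cycle of $d$ exits includes one with $\beta_e\ge1/d$. The expected number of visits started is therefore at most $2d$, and the expected total loss is at most $2d(2d^2+72)\le5d^3$. If the first exit has $\beta_e\ge1/d$, the bound improves to $66+5d^3e^{-d/8}\le67$. ∎
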